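# The Strength of Group Subproblem Bounds for High-Dimensional Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group subproblem bounds approximate a two-stage stochastic mixed-integer program (SMIP) by solving it on groups of $k$ scenarios. With integer first-stage variables, the standard guarantees require $k$ to grow with the dimension. We determine what the bounds achieve when it does not.

For SMIPs with equally likely scenarios, bounded variables and linearly penalized second-stage constraints, the group bound falls at most $10M/\ln k$ below the bound obtained by relaxing second-stage integrality. Here $M$ is a weighted sum of the constraint coefficients. It is at most proportional to the problem size when the data are bounded and the scenarios share a sparse pattern. The first-stage feasible set need not be convex, and the order $1/\ln k$ is sharp.

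We then consider binary recourse built from a fixed finite family of local costs. The worst-case ratio achieved by groups of dimension-independent size equals the integrality gap of the family, up to a vanishing additive error per cost term. If the family includes linear costs, the worst-case error per term has order $k^{-1/2}$ for modular families, $1/\log k$ for all other submodular families, and $1$ otherwise. In the last case, the worst-case group size needed for a small fixed error per term is nearly linear in the problem size.

## 1 Introduction

This paper concerns two-stage stochastic mixed-integer programs (SMIPs) of the form

$$RP=\min_{x\in X}F(x),\qquad F(x)=c^Tx+\sum_{i=0}^Kp_iQ_i(x),$$

where

$$Q_i(x)=\min_{y\in Y}\left\{d_i^Ty+\lambda^T\left(h_i-T_ix-W_iy\right)^+\right\}.\tag{1}$$

The sets $X\subseteq[0,\bar x]$ and $Y\subseteq[0,\bar y]$ are nonempty and compact, and they carry the integrality restrictions. The vectors $\bar x$, $\bar y$ and $\lambda$ are positive, and $\lambda$ prices violations of the constraints $T_ix+W_iy\ge h_i$. Scenario $0$ is a *reference scenario* with probability $p_0\in[0,1)$. The scenarios in $S=\{1,\dots,K\}$ are equally likely. Remark 1 treats hard constraints and unequal probabilities.

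Replacing $Y$ by the box $[0,\bar y]$ in (1) gives a linear program with value $L_i(x)\le Q_i(x)$. The resulting *second-stage relaxation bound* is

$$LR=\min_{x\in X}F^L(x),\qquad F^L(x)=c^Tx+\sum_{i=0}^Kp_iL_i(x).$$

It keeps all scenarios and all first-stage integrality restrictions.

Sandıkçı, Kong and Schaefer [27], building on Birge [4], keep integrality in both stages and drop scenarios instead. They solve the problem on every group of $k$ scenarios. The average optimal value is a lower bound $EGSO(k)$, and the best group solution gives an upper bound $EFGS(k)$. They prove that

$$EGSO(1)\le EGSO(2)\le\cdots\le EGSO(K)=RP\le EFGS(k).$$

On their `dcap` instances, $EGSO(1)$ lies about 3% below $RP$ on average, against about 58% for the second-stage relaxation. They ask for analytical properties that would predict the performance of the bounds a priori.

Later work extends the hierarchy to multistage problems [19], samples partitions of the scenario set [1], and optimizes the groups [26]. Maggioni and Spinelli [20] survey this literature. Worst-case guarantees are known for Lagrangian and scenario-wise cutting-plane relaxations of packing and covering problems [8, 10].

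For the group bounds themselves, a priori guarantees come from the theory of sample average approximation. With $n$ binary first-stage variables, the analysis of Kleywegt et al. [15] gives an error of order $\sqrt{n/k}$ times the range of the costs. The multiplicative bounds of Charikar et al. [7] also need a sample proportional to $\ln|X|$. The dependence on $n$ becomes logarithmic under suitable budget constraints [6], and it can be removed in convex problems [13, 17]. Convexity of the costs alone does not give dimension-free uniform convergence [12]. Thus, for a general integer first stage, these results leave open the regime $k\ll n$.

We prove three results about this regime.

1. **The hierarchy catches up with the second-stage relaxation at a dimension-free rate.** For every SMIP of the above form and $2\le k\le K$,
$$EGSO(k)\ge LR-\frac{10M}{\ln k},$$
where $M$ is the weighted sum of coefficients in Definition 2. If the relaxation is exact, as it is for continuous recourse, then $EFGS(k)-EGSO(k)\le10M/\ln k$ (Theorem 1). The random data may be correlated in any way.

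2. **In the worst case it gets no further.** Suppose the recourse is binary and is a sum of $m$ local cost terms from a fixed finite family. Allow an additive error per term that vanishes as $k$ grows, uniformly in $m$. The best ratio that the hierarchy then guarantees is exactly the integrality gap of the family (Theorem 2).

3. **Only three rates occur.** If the family also contains the linear costs $y$ and $1-y$, the worst-case error per term is $\Theta(k^{-1/2})$, $\Theta(1/\log k)$ or $\Theta(1)$. These cases correspond to modular families, other submodular families, and all remaining families. In the last case, some instances need groups of size $m/\operatorname{polylog}m$ (Theorem 3).

The negative results are unconditional. They use specially constructed first-stage sets, sparse deterministic matrices, and randomness only in the right-hand side.

Our proofs draw on several known ideas. Theorem 1 combines the extragradient analysis of Nemirovski [21], the diagonal scaling of Pock and Chambolle [23], and the layer-by-layer bound for neural networks of Bartlett and Mendelson [2]. Local approximation of sparse linear programs is familiar from distributed computing [16]. Theorem 2 is a statistical counterpart of results of Raghavendra [24] and Yoshida [30], who turn integrality gaps into lower bounds for other models of computation. The boundary at submodularity in Theorem 3 is the known boundary between polynomial and NP-hard binary problems [9]. Briët et al. [5] connected slow uniform convergence with locally decodable codes, and two such codes appear in Section 5.2.

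Section 2 gives the definitions. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their limits.

## 2 Group subproblems and local recourse

Let $\mathcal P_k(S)$ be the collection of $k$-element subsets of $S$, and let $\mathbb E_\Gamma$ denote the average over $\Gamma\in\mathcal P_k(S)$. For equally likely scenarios, the bounds of [27] take the following form.

**Definition 1** *For a nonempty set $\Gamma\subseteq S$, the group subproblem is*

$$z^*(\Gamma)=\min_{x\in X}\Big\{c^Tx+p_0Q_0(x)+\frac{1-p_0}{|\Gamma|}\sum_{i\in\Gamma}Q_i(x)\Big\}.$$

*Let $x_\Gamma$ be any optimal solution. Then $EGSO(k)=\mathbb E_\Gamma\,z^*(\Gamma)$. The bound $EFGS(k)$ is the least value of $F$ among the points $x_\Gamma$, $\Gamma\in\mathcal P_k(S)$, and an optimal solution for the reference scenario alone.*

**Definition 2** *Let $\bar T_{rl}=\max_{i\in S}|(T_i)_{rl}|$ and $\bar W_{rj}=\max_{i\in S}|(W_i)_{rj}|$. The mass of the SMIP is*

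$$M=\sum_r\lambda_r\Big(\sum_l\bar T_{rl}\,\bar x_l+\sum_j\bar W_{rj}\,\bar y_j\Big).$$

The mass is measured in units of cost and is invariant under rescaling of rows and variables. It does not involve $c$, $d_i$ or $h_i$. Each $Q_i$ and each $L_i$, $i\in S$, varies by at most $M$ over $X$.

Sections 4 and 5 study classes of SMIPs defined by their second-stage costs. Let $\Phi$ be a finite family of functions $\varphi:\{0,1\}^{\kappa_\varphi}\to[0,1]\cap\mathbb Q$, and let $\kappa=\max_\varphi\kappa_\varphi$. A *term* applies a member of $\Phi$ to distinct binary variables. A *$\Phi$-sum* is a sum of terms, with repetitions allowed.

**Definition 3** *A $\Phi$-program consists of terms $\varphi_1,\dots,\varphi_m$, a nonempty set $X\subseteq\{0,1\}^m$, costs $c\ge0$, and scenarios $\omega_i\in\{0,1\}^m$. Term $e$ is active if $x_e=\omega_{ie}=0$, and*

$$Q_i(x)=\min_{y\ \mathrm{binary}}\ \sum_{e=1}^m(1-x_e)(1-\omega_{ie})\,\varphi_e(y).$$

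*The degree of the program is the largest number of terms that contain one second-stage variable.*

Thus a cost is incurred unless the first-stage decision removes it or it is absent from the scenario.

Every $\Phi$-program has the form (1). Let $\check\varphi_e$ be the convex envelope of $\varphi_e$ on the unit cube, written as a maximum of finitely many affine functions $\psi$. Introduce a continuous variable $t_e\in[0,1]$ with unit cost. For each $\psi$, add the constraint $t_e+x_e\ge\psi(y)-\omega_{ie}$ with unit penalty. Minimizing over $t_e$ gives the cost $(\check\varphi_e(y)-x_e-\omega_{ie})^+$, which equals $\check\varphi_e(y)$ if the term is active and zero otherwise. Only the right-hand side is random, and

$$M\le C_\Phi\,m\tag{2}$$

for a constant $C_\Phi$.

**Definition 4** *For a $\Phi$-sum $H=\sum_e\varphi_e$, let $IP(H)$ be its minimum over binary vectors, and let $LP(H)$ be the minimum of $\sum_e\check\varphi_e$ over the unit cube. The integrality gap $\alpha_\Phi$ is the least $\alpha\ge1$ such that $IP(H)\le\alpha\,LP(H)$ for every $\Phi$-sum $H$. If there is no such $\alpha$, then $\alpha_\Phi=\infty$.*

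For example, $\Phi=\{y,\ (1-y-y')^+\}$ describes vertex cover, and $\alpha_\Phi=2$.

In all the instances that we construct, $p_0=0$ and the reference scenario is a copy of scenario $1$.

## 3 Dimension-free bounds from group subproblems

In this section we approximate $L_i(x)$ by about $\log k$ steps of a first-order method. We then show that each step increases the sampling error of each coordinate by at most a constant factor. The method serves only in the analysis.

### 3.1 Properties of the sampling error

Let $g=(g_i)_{i\in S}$ be a family of bounded functions on $X$. Let $I_1,\dots,I_k$ be uniform on $S$ and $\sigma_1,\dots,\sigma_k$ be uniform on $\{-1,1\}$, all independent. Define the sampling error and the Rademacher average of $g$ by

$$\mathcal E(g)=\mathbb E_\Gamma\sup_{x\in X}\Big[\frac1K\sum_{i\in S}g_i(x)-\frac1k\sum_{i\in\Gamma}g_i(x)\Big],\qquad \mathcal R(g)=\mathbb E\sup_{x\in X}\frac1k\sum_{\ell=1}^k\sigma_\ell\,g_{I_\ell}(x).$$

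Both quantities are nonnegative. Neither changes if we add to each $g_i$ a constant that depends only on $i$.

**Lemma 1** *The Rademacher average has the following properties.*

*(i) $\mathcal R(g+g')\le\mathcal R(g)+\mathcal R(g')$.*

*(ii) If each $\chi_i:\mathbb R\to\mathbb R$ is $C$-Lipschitz, then $\mathcal R\big((\chi_i\circ g_i)_i\big)\le C\,\mathcal R(g)$.*

*(iii) If $g_i=f$ for all $i$, where $f:X\to[0,1]$, then $\mathcal R(g)\le\rho:=1/(2\sqrt k)$.*

**Proof.** Part (i) is subadditivity of the supremum. Part (ii) is the contraction lemma [28, Lemma 26.9], applied for fixed $I_1,\dots,I_k$. In part (iii) the supremum is at most $(\sum_\ell\sigma_\ell)^+/k$, whose expectation is at most $\rho$. □

**Lemma 2** $\mathcal E(g)\le2\mathcal R(g)$.

**Proof.** We first use the comparison of Hoeffding [14] between sampling with and without replacement. Let $\Gamma$ be a uniformly random $k$-element superset of $\{I_1,\dots,I_k\}$ in $S$. By symmetry, $\Gamma$ is uniform on $\mathcal P_k(S)$. Given $\Gamma$, the expected empirical distribution of $I_1,\dots,I_k$ is uniform on $\Gamma$. Jensen's inequality therefore gives

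$$\mathcal E(g)\le\mathbb E\sup_x\Big[\frac1K\sum_{i\in S}g_i(x)-\frac1k\sum_\ell g_{I_\ell}(x)\Big]\le\mathbb E\sup_x\frac1k\sum_\ell\big[g_{I'_\ell}(x)-g_{I_\ell}(x)\big],\tag{3}$$

where $I'$ is an independent copy of $I$. Multiplying the $\ell$th difference by $\sigma_\ell$ preserves the joint distribution of the differences. Splitting the supremum then gives $2\mathcal R(g)$. □

### 3.2 The sampling error of linear recourse

Three reductions leave $\mathcal E(L)$ and $M$ unchanged.

First, rescale so that $\bar x$, $\bar y$ and $\lambda$ are vectors of ones. Put

$$a_j=\sum_r\bar W_{rj},\qquad b_r=\sum_l\bar T_{rl}+\sum_j\bar W_{rj}.$$

Then $\sum_ja_j\le\sum_rb_r=M$.

Second, clip each cost $d_{ij}$ to the interval $[-a_j,a_j]$. If $d_{ij}>a_j$, then $y_j=0$ is optimal both before and after clipping. If $d_{ij}<-a_j$, the same holds for $y_j=1$. Hence $L_i$ changes only by a constant.

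Third, delete the columns with $a_j=0$ and the rows with $b_r=0$, which contribute only constants.

Fix $i$ and $x$. Let $Z$ be the unit cube of pairs $z=(y,\pi)$, and define

$$\mathcal L(y,\pi)=d_i^Ty+\pi^T(h_i-T_ix-W_iy),\qquad G(z)=\big(d_i-W_i^T\pi,\ W_iy+T_ix-h_i\big).$$

Then $L_i(x)=\min_y\max_\pi\mathcal L(y,\pi)$ over $Z$. Let $D=\operatorname{diag}(a,b)$, and let $\Pi$ clip every coordinate to $[0,1]$. Starting at the center $z^0$ of $Z$, set

$$w^s=\Pi\big(z^{s-1}-D^{-1}G(z^{s-1})\big),\qquad z^s=\Pi\big(z^{s-1}-D^{-1}G(w^s)\big),\qquad s=1,\dots,t.\tag{4}$$

Let $(\hat y,\hat\pi)$ be the average of $w^1,\dots,w^t$, and put

$$P_i(x)=d_i^T\hat y+\sum_r\big(h_i-T_ix-W_i\hat y\big)_r^+.\tag{5}$$

**Lemma 3** *For all $i\in S$ and $x\in X$, we have $L_i(x)\le P_i(x)\le L_i(x)+M/(4t)$.*

**Proof.** The first inequality holds because $\hat y$ lies in the unit cube.

For the second, use the norm $\|z\|^2=z^TDz$. The Cauchy–Schwarz inequality gives

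$$|\pi^TW_iy|\le\sum_{r,j}\bar W_{rj}|\pi_r||y_j|\le\Big(\sum_rb_r\pi_r^2\Big)^{1/2}\Big(\sum_ja_jy_j^2\Big)^{1/2}.$$

It follows that $\langle G(z')-G(z''),z\rangle\le\|z'-z''\|\,\|z\|$ for all $z,z',z''$. Moreover, $\Pi$ is the projection onto $Z$ in this norm. These two facts give, for every $z\in Z$,

$$\begin{aligned}
2\langle G(w^s),z^s-z\rangle&\le\|z^{s-1}-z\|^2-\|z^s-z\|^2-\|z^s-z^{s-1}\|^2,\\
2\langle G(z^{s-1}),w^s-z^s\rangle&\le\|z^{s-1}-z^s\|^2-\|w^s-z^s\|^2-\|w^s-z^{s-1}\|^2,\\
2\langle G(w^s)-G(z^{s-1}),w^s-z^s\rangle&\le\|w^s-z^{s-1}\|^2+\|w^s-z^s\|^2.
\end{aligned}$$

Adding them yields

$$2\langle G(w^s),w^s-z\rangle\le\|z^{s-1}-z\|^2-\|z^s-z\|^2.$$

If $w^s=(y',\pi')$ and $z=(y,\pi)$, this inner product equals $\mathcal L(y',\pi)-\mathcal L(y,\pi')$. Averaging over $s$, we obtain

$$\mathcal L(\hat y,\pi)-\mathcal L(y,\hat\pi)\le\frac{\|z^0-z\|^2}{2t}\le\frac{M}{4t}.$$

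Finally, $\max_\pi\mathcal L(\hat y,\pi)=P_i(x)$ and $\min_y\mathcal L(y,\hat\pi)\le L_i(x)$. □

**Lemma 4** $\mathcal R(P)\le M\,3^t/(t\sqrt k)$.

**Proof.** Regard each coordinate of each iterate as a family of functions of $x$, indexed by $i$. We show by induction that the coordinates of $z^s$ have Rademacher averages at most $3^s\rho$. This is clear for the constant point $z^0$.

Apart from a constant depending on $i$, a coordinate of $D^{-1}G(z)$ is a linear combination of coordinates of $z$ and $x$. The coefficients depend on $i$, but their absolute values have bounds that do not. These bounds are $\bar W_{rj}/a_j$ for a primal coordinate, and $\bar W_{rj}/b_r$ and $\bar T_{rl}/b_r$ for a dual coordinate. In both cases they sum to one.

The coordinates of $x$ have averages at most $\rho$. By Lemma 1, if all coordinates of $z$ have averages at most $\rho'\ge\rho$, then so do all coordinates of $D^{-1}G(z)$. Since clipping is $1$-Lipschitz, (4) gives the bound $2\cdot3^{s-1}\rho$ for $w^s$. It then gives $3^{s-1}\rho+2\cdot3^{s-1}\rho=3^s\rho$ for $z^s$.

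Consequently, every coordinate of $\hat y$ and of $x$ has average at most $3^t\rho/t$. Applying Lemma 1 to (5) and using $|d_{ij}|\le a_j$, we find

$$\mathcal R(P)\le\Big(\sum_ja_j+\sum_rb_r\Big)\frac{3^t\rho}{t}\le\frac{M\,3^t}{t\sqrt k}.\qquad\square$$

Theorem 1 balances the errors in Lemmas 3 and 4.

**Theorem 1** *Consider an SMIP of the form (1) with mass $M$, equally likely scenarios in $S$, and any reference scenario. For $2\le k\le K$,*

$$LR\ \le\ \mathbb E_\Gamma F^L(x_\Gamma)\ \le\ EGSO(k)+\frac{10M}{\ln k}.\tag{6}$$

*If $Q_i=L_i$ on $X$ for all $i$, then*

$$EGSO(k)\le RP\le EFGS(k)\le EGSO(k)+\frac{10M}{\ln k}.$$

**Proof.** We proceed in two steps.

Step (*i*). We show that $\mathcal E(L)\le10M/\ln k$. For $k\ge9$, take $t=\lfloor\log_9k\rfloor$. Then $3^t\le\sqrt k$ and $t\ge\ln k/(2\ln9)$. Lemmas 2–4 give

$$\mathcal E(L)\le\mathcal E(P)+\frac M{4t}\le\frac{2M}{t}+\frac M{4t}\le\frac{10M}{\ln k}.$$

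For $k\le8$, subtract from each $L_i$ its value at a fixed point of $X$. The resulting functions are bounded by $M$ in absolute value, so $\mathcal E(L)\le2M\le10M/\ln k$.

Step (*ii*). Since $L_i\le Q_i$ for all $i$,

$$F^L(x_\Gamma)-z^*(\Gamma)\le(1-p_0)\Big[\frac1K\sum_{i\in S}L_i(x_\Gamma)-\frac1k\sum_{i\in\Gamma}L_i(x_\Gamma)\Big].$$

Averaging over $\Gamma$ and using Step (*i*) proves the second inequality in (6). The first holds because $x_\Gamma\in X$. If $Q_i=L_i$ for all $i$, then $EFGS(k)\le\mathbb E_\Gamma F(x_\Gamma)=\mathbb E_\Gamma F^L(x_\Gamma)$, which gives the last claim. □

Step (*ii*), with $Q$ in place of $L$, also shows that

$$RP-EGSO(k)\le\mathcal E(Q).\tag{7}$$

**Remark 1** Making the second-stage constraints hard can only raise $EGSO(k)$. Suppose that, for all $i$ and $x\in X$, the hard linear relaxation is feasible and has optimal multipliers at most $\lambda$. Its value is then $L_i(x)$, so $EGSO(k)\ge LR-10M/\ln k$ holds for the hard model as well. With unequal probabilities, the proof of (6) applies when a group consists of $k$ independent draws from the conditional distribution on $S$.

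## 4 Integrality gaps and group subproblems

In this section we show that every integrality gap of the recourse problem reappears as a gap of the hierarchy, at every level.

Fix a nonempty $\Phi$-sum $H$ with variable set $V$ and term set $E$. Write $ip=IP(H)/|E|$ and $lp=LP(H)/|E|$, and let $y^\circ$ attain $LP(H)$. By the definition of the convex envelope, each $e\in E$ has a distribution $\mu_e$ on the binary values of its variables with means $y_v^\circ$ and expected cost $\check\varphi_e(y^\circ)$.

Let

$$J=\{(\Gamma,i):\Gamma\in\mathcal P_k(S),\ i\in\Gamma\}.$$

A *label* is a vector in $\{0,1\}^J$. For $v\in V$, let $\nu_v$ be the distribution of a label with independent coordinates of mean $y_v^\circ$. Given $\theta\in(0,1)$, consider the following experiment.

1. Choose $e\in E$ uniformly.
2. Form sets $\mathcal A\subseteq\mathcal P_k(S)$ and $B\subseteq S$ by including each element independently with probability $\theta$. Put $U=J\cap(\mathcal A\times B)$.
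3. Draw labels $\ell_v$ for the variables $v$ of $e$, independently across the coordinates $j\in J$. If $j\in U$, draw $(\ell_v(j))_v$ from $\mu_e$. Otherwise, draw these bits independently with means $y_v^\circ$.

Given $e$, $\mathcal A$ and $B$, each $\ell_v$ has distribution $\nu_v$.

For $\Gamma\in\mathcal P_k(S)$ and $i\in S$, let $\mathbb E_{\Gamma,i}$ denote expectation conditional on $\Gamma\in\mathcal A$ and $i\in B$. Let $\tilde\varphi_e$ be the multilinear extension of $\varphi_e$. Lemma 5 shows that the labels encode an assignment of cost $lp$ when $i\in\Gamma$, and are almost useless when $i\notin\Gamma$.

**Lemma 5** *(i) If $i\in\Gamma$, then $\mathbb E_{\Gamma,i}\,\varphi_e\big((\ell_v(\Gamma,i))_v\big)=lp$.*

*(ii) If $i\notin\Gamma$, then for all functions $f_v:\{0,1\}^J\to[0,1]$, $v\in V$,*

$$\mathbb E_{\Gamma,i}\,\tilde\varphi_e\big((f_v(\ell_v))_v\big)\ge ip-\frac{\kappa\sqrt\theta}{2}.$$

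**Proof.** In part (i), the coordinate $(\Gamma,i)$ lies in $U$ and is therefore drawn from $\mu_e$.

For part (ii), condition on $e$. Let $\bar f_v$ be the mean of $f_v$ under $\nu_v$. Let $g_v$ be the result of averaging $f_v(\ell_v)$ over the coordinates outside $U$. Given $U$ and the coordinates in $U$, the labels of different variables are independent. By multilinearity, we may replace each $f_v(\ell_v)$ by $g_v$ without changing the expectation.

Write $f_v=\sum_{J'\subseteq J}f_{v,J'}$ for the orthogonal (ANOVA) decomposition under the product measure $\nu_v$. Then $g_v=\sum_{J'\subseteq U}f_{v,J'}(\ell_v)$.

Since $(\Gamma,i)\notin J$, every element of $J$ differs from $(\Gamma,i)$ in at least one component. Its conditional probability of lying in $U$ is thus at most $\theta$. Hence

$$\mathbb E_{\Gamma,i}\big[(g_v-\bar f_v)^2\mid e\big]=\sum_{J'\ne\emptyset}\|f_{v,J'}\|_2^2\ \Pr\big[J'\subseteq U\mid\Gamma\in\mathcal A,\ i\in B\big]\le\theta\operatorname{Var}(f_v)\le\frac\theta4.$$

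On the unit cube, $\tilde\varphi_e$ is $1$-Lipschitz in each argument. The expected cost given $e$ is therefore at least $\tilde\varphi_e(\bar f)-\kappa\sqrt\theta/2$.

Finally, $\sum_e\tilde\varphi_e(\bar f)$ is the expected value of $H$ at a random binary vector with independent coordinates. It is at least $IP(H)$, and averaging over $e$ completes the proof. □

Proposition 1 turns the experiment into a program whose degree does not depend on $k$.

**Proposition 1** *Let $\eta\in(0,1)$ and $\theta=(\eta/\kappa)^2$. There is a constant $\Delta$, depending only on $\Phi$, $H$ and $\eta$, with the following property. For every $k\ge1$, there are a $\Phi$-program with $m$ terms and degree at most $\Delta$, and a number $A\ge\theta^2m$, such that*

$$RP\ge(ip-4\eta)A,\qquad z^*(\Gamma)\le(lp+\eta)A\quad\text{whenever }1\le|\Gamma|\le k.$$

**Proof.** Set

$$K=\Big\lceil\frac k\eta\Big\rceil,\qquad d=\Big\lceil\frac{2|V|+1}{2\eta^2\theta^4}\Big\rceil,\qquad\Delta=\Big\lceil\frac{2\kappa d}{\eta\theta^2}\Big\rceil.$$

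Let $N\ge2^{|J|}$ be a large integer, and put $A=\theta^2dN$.

Step (*i*): construction. For each $v\in V$ and label $\ell$, create a *cloud* of $\lceil N\nu_v(\ell)\rceil$ second-stage variables. There are at most $2N|V|$ variables in total.

Create $dN$ terms independently. For each, run the experiment and apply $\varphi_e$ to independent uniform members of the clouds $(v,\ell_v)$. In the coordinate belonging to this term, let $x^\Gamma$ be zero exactly when $\Gamma\in\mathcal A$, and let $\omega_i$ be zero exactly when $i\in B$. Take $X=\{x^\Gamma:\Gamma\in\mathcal P_k(S)\}$ and $c=0$.

Step (*ii*): costs. Fix $\Gamma$, $i$ and a binary vector $y$. Let $f_v(\ell)$ be the fraction of ones in cloud $(v,\ell)$, or zero if the cloud is empty. The cost of $y$ under $x^\Gamma$ in scenario $i$ is a sum of $dN$ independent variables in $[0,1]$. Its mean is

$$A\cdot\mathbb E_{\Gamma,i}\,\tilde\varphi_e\big((f_v(\ell_v))_v\big).$$

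By Hoeffding's inequality [14], the probability that any of these costs differs from its mean by more than $\eta A$ is at most

$$2K\binom Kk2^{2N|V|}\exp\big(-2\eta^2\theta^4dN\big)\le2K\binom Kk\exp(-N).$$

This is less than $1/2$ for large $N$.

Step (*iii*): degrees. A given variable occurs in a random term with probability at most $1/N$. By Markov's inequality, a given term contains a variable of degree above $\Delta$ with probability at most $\kappa d/\Delta\le\eta\theta^2/2$. With probability at least $1/2$, there are at most $\eta A$ such terms.

Fix an outcome for which this holds and all costs in Step (*ii*) are within $\eta A$ of their means. Delete the terms that contain a variable of degree above $\Delta$. Every cost decreases by an amount between $0$ and $\eta A$.

Step (*iv*): conclusion. If $i\in\Gamma$, give every variable in cloud $(v,\ell)$ the value $\ell(\Gamma,i)$. Lemma 5(i) yields $Q_i(x^\Gamma)\le(lp+\eta)A$. Every group of at most $k$ scenarios lies in some member of $\mathcal P_k(S)$, so the bound on $z^*$ follows.

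If $i\notin\Gamma$, Lemma 5(ii) yields $Q_i(x^\Gamma)\ge(ip-3\eta)A$. Costs are nonnegative and $ip\le1$, so

$$F(x^\Gamma)\ge(1-k/K)(ip-3\eta)^+A\ge(ip-4\eta)A$$

for every $\Gamma\in\mathcal P_k(S)$. □

Theorem 2 identifies the dimension-free approximation ratio of the hierarchy.

**Theorem 2** *Let $\Phi$ be a finite family as in Section 2, and let $1\le\alpha<\infty$.*

*(i) If $\alpha\ge\alpha_\Phi$, then every $\Phi$-program with $m$ terms satisfies, for $2\le k\le K$,*

$$RP\le EFGS(k)\le\alpha\,EGSO(k)+\frac{10\,\alpha\,C_\Phi\,m}{\ln k}.$$

*(ii) If $\alpha<\alpha_\Phi$, there are constants $\varepsilon>0$ and $\Delta$ such that, for every $k$, some $\Phi$-program with $m$ terms, degree at most $\Delta$ and $K\ge k$ satisfies*

$$RP\ge\alpha\,z^*(\Gamma)+\varepsilon m\qquad\text{whenever }1\le|\Gamma|\le k.$$

*In particular, $RP\ge\alpha\,EGSO(k)+\varepsilon m$.*

**Proof.** The active terms form a $\Phi$-sum, so in part (i) we have $Q_i\le\alpha L_i$. Since $c\ge0$, it follows that $F\le\alpha F^L$. Now apply (6) and (2).

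For part (ii), choose $H$ with $ip>\alpha\,lp$. Choose $\eta$ so that $\delta=ip-4\eta-\alpha(lp+\eta)$ is positive. Proposition 1 gives the claim with $\varepsilon=\delta\theta^2$. □

In these instances $x^\Gamma$ is cheap in every single scenario of $\Gamma$. The gap therefore survives any choice of groups of size at most $k$, and any choice of probabilities within them.

## 5 Classification of convergence rates

Throughout this section, $\Phi$ contains the functions $y$ and $1-y$, and constants may depend on $\Phi$.

A function $\varphi$ is *submodular* if $\varphi(y\wedge y')+\varphi(y\vee y')\le\varphi(y)+\varphi(y')$ for all $y,y'$. It is *modular* if equality always holds, that is, if it is affine.

**Definition 5** *The worst-case error per term at level $k$ is*

$$\gamma_\Phi(k)=\sup\frac{RP-EGSO(k)}{m},$$

*where the supremum is over all $\Phi$-programs with $K\ge k$, and $m$ is the number of terms.*

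### 5.1 Two constructions

We say that $\Phi$ *expresses* a function $\psi$ if there are a $\Phi$-sum $H$ and rational numbers $a>0$ and $b$ such that $\min_{y'}H(y,y')=a\psi(y)+b$. We call $H$ a *gadget* for $\psi$. Each use of a gadget has its own auxiliary variables $y'$.

By repeating terms, any finite list of gadgets can be given a common integer scale $a$. The next lemma is standard; see [9, 25].

**Lemma 6** *If some member of $\Phi$ is not modular, then $\Phi$ expresses $|u-v|$. If some member is not submodular, then $\Phi$ expresses every rational-valued function of finitely many bits.*

**Proof.** Expressible functions are closed under nonnegative rational combinations and partial minimization. They include all rational affine functions. We may fix a variable by adding a large multiple of $y$ or $1-y$ and minimizing over it.

A function that is not modular has a restriction to two variables $u,v$ in which $uv$ has a nonzero coefficient. If the function is not submodular, some such coefficient is positive. Cancelling the affine part expresses $uv$ or $-uv$, according to the sign. If $uv$ is expressible, then so is $-uv$, because

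$$u-uv=\min_{w\in\{0,1\}}\big[uw+1-v-w+2vw\big].$$

In either case we obtain $|u-v|=u+v-2uv$.

In the non-submodular case we obtain all rational quadratic functions. The quadratic $uv-2uw-2vw+3w$ is zero when $w=uv$ and at least one otherwise. Adding large multiples of it lets us replace products by new variables until any given polynomial becomes quadratic. □

To *pin* a variable $y$ to a bit $\beta$, we use the term $y$, active when $\beta=0$, and the term $1-y$, active when $\beta=1$. The cost is $|y-\beta|$. The bit may be constant, determined by the first-stage decision, or determined by the scenario.

A *selector with gap $G>0$* consists of terms, $K$ scenarios, first-stage vectors $x^s$ for $s\in\{0,1\}^K$, and a number $b$, such that

$$Q_i(x^s)=b\ \text{ if }s_i=0,\qquad Q_i(x^s)\ge b+G\ \text{ if }s_i=1.$$

**Lemma 7** *Let $K\ge2k$ be even. A selector with gap $G$ yields a $\Phi$-program with one more term and the same degree for which*

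$$RP-EGSO(k)=G/4,\qquad EFGS(k)-RP\ge G/4.$$

**Proof.** Add a term on a new variable that is absent from all scenarios. Give its first-stage variable the cost $G/4$, and let all other first-stage costs be zero. Let $X$ consist of $(x^0,1)$ and the points $(x^s,0)$ for which $s$ has exactly $K/2$ ones.

The point $(x^0,1)$ costs $b+G/4$ in every scenario. Every other point has expected cost at least $b+G/2$. Thus $RP=b+G/4$.

For any group of at most $k$ scenarios, some $s$ with $K/2$ ones vanishes on the group. The group value is therefore $b$, and $(x^0,1)$ is not optimal for the group. The same applies to the reference scenario alone. □

### 5.2 A counterexample for submodular recourse

Let $\Omega=Z\times\mathbb F_2$, where $Z$ is a finite set. A *layer* is a permutation of $\Omega$ that depends on $s$ alone or on $i$ alone, and under which each point has at most two possible images. A sequence of layers is a *decoder* if, for all $s$ and $i$, its composition adds $s_i$ to the last coordinate of every point.

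**Lemma 8** *Suppose that $\Phi$ expresses $|u-v|$. A decoder with $D$ layers yields a selector with bounded degree, $O(D|\Omega|)$ terms, and gap at least $|\Omega|$.*

**Proof.** Create a variable $y_{t,o}$ for each $t=0,\dots,D$ and $o\in\Omega$. For each possible image $o'$ of $o$ under layer $t$, add a gadget for $|y_{t-1,o}-y_{t,o'}|$.

Make this gadget active exactly when the layer maps $o$ to $o'$. It is switched by $x^s$ if the layer depends on $s$, and by the scenario otherwise. Pin $y_{0,(z,\beta)}$ and $y_{D,(z,\beta)}$ to $\beta$, repeating each pin $a$ times, where $a$ is the scale of the gadget.

The active gadgets form $|\Omega|$ disjoint paths. Their number is always $D|\Omega|$, so their additive constants have a fixed sum $b$. Beyond these constants, a path has minimum cost zero if its two pins agree, and $a$ otherwise. Hence $Q_i(x^s)=b+a|\Omega|s_i$. □

Proposition 2 builds decoders from the Hadamard and Reed–Muller codes. The first gives the sharp rate. The second shows that slow convergence already occurs in instances of polynomial size.

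**Proposition 2** *Suppose that some member of $\Phi$ is not modular. For every $k\ge2$, there are $\Phi$-programs of bounded degree such that*

*(i) $RP-EGSO(k)=\Omega(m/\log k)$;*

*(ii) $RP-EGSO(k)=\Omega(m/\log^3k)$ and $m=O(k^2\log^5k)$,*

*respectively. The same lower bounds hold for $EFGS(k)-RP$.*

**Proof.** Let $K=2^\ell$ with $2k\le K<4k$. By Lemmas 6–8, a decoder with $D$ layers gives errors of at least a constant times $m/D$.

(i) Identify $S$ with $\mathbb F_2^\ell$, and let $Z=\mathbb F_2^S$. The map

$$(z,\beta)\mapsto(z,\beta+\langle s,z\rangle)\tag{8}$$

is a layer that depends on $s$. The coordinate permutation $(\tau_iz)_j=z_{j+i}$ is a product of $\ell$ layers that depend on $i$, one for each bit of $i$.

Apply (8), apply $\tau_i$, flip the coordinate of $z$ indexed by the zero vector, apply $\tau_i$ again, and apply (8) again. The three middle operations flip $z_i$. Thus, writing $\mathbf 1_i$ for the $i$th unit vector, $\beta$ changes by

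$$\langle s,z\rangle+\langle s,z+\mathbf 1_i\rangle=s_i.$$

This decoder has $2\ell+3$ layers.

(ii) Choose $h=2^f$ with $\ell\le h<2\ell$. Put $q=h^2$, $n=\lceil\ell/f\rceil$ and $Z=\mathbb F_q^n$. Then $|Z|\le K^2h^2$ and $h^n\ge K$.

Choose distinct points $z^1,\dots,z^K$ in a product of $n$ subsets of $\mathbb F_q$, each of size $h$. Interpolation gives a polynomial $g_s$ with $g_s(z^i)=s_i$ and total degree at most $n(h-1)\le h^2-h\le q-2$.

Every univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Since the characteristic is two,

$$\sum_{t\in\mathbb F_q\setminus\{0\}}g_s(z^i+tz')=s_i\qquad\text{for all }z'\in Z.\tag{9}$$

Let $\zeta$ generate the multiplicative group of $\mathbb F_q$. Let $\Lambda:\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear with $\Lambda(1)=1$. A *round* consists of three operations:

- add $\Lambda(g_s(z))$ to $\beta$, using one layer;
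- multiply $z$ by $\zeta$, using one layer;
- add $(1+\zeta)z^i$ to $z$, using one layer for each of the $2fn$ vectors in an $\mathbb F_2$-basis of $Z$.

A round sends $z^i+z'$ to $z^i+\zeta z'$. By (9), $q-1$ rounds add $s_i$ to $\beta$. This decoder has $(q-1)(2fn+2)=O(\ell^3)$ layers, and $|\Omega|=O(K^2\ell^2)$. □

### 5.3 A counterexample for non-submodular recourse

We use three published results.

**Codes** (Spielman [29]). There is a constant $\delta_0>0$ such that, for every $K$, some map $\operatorname{Enc}:\{0,1\}^K\to\{0,1\}^{K'}$ has the following properties. It is computed by a Boolean circuit of size $O(K)$, and $K'=O(K)$. The first $K$ output bits repeat the input. Distinct outputs differ in at least $\delta_0K'$ positions.

**Proofs of proximity** (Dinur [11, Section 9], building on Ben-Sasson and Sudan [3]). There are constants $q_0$, $C_0$ and $\varepsilon_0>0$ with the following property. Every Boolean circuit of size $N\ge2$, counting its inputs, has an associated nonempty list of $O(N\log^{C_0}N)$ constraints. Each constraint involves at most $q_0$ bits, taken from the input and from a set of auxiliary bits. For an accepted input, some auxiliary assignment satisfies all constraints. If an input differs from every accepted input in at least a fraction $\delta$ of its positions, every auxiliary assignment violates at least a fraction $\varepsilon_0\delta$ of the constraints.

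**Expanders** (see [11, 22]). There is a constant $d_0$ such that every finite set carries a multigraph of degree at most $d_0$ with the following property. Every subset containing at most half the vertices has at least as many outgoing edges as elements.

**Proposition 3** *Suppose that some member of $\Phi$ is not submodular. There is a constant $\varepsilon>0$ such that, for every $k\ge2$, some $\Phi$-program with bounded degree and $m=O(k\log^{C_0}k)$ terms satisfies*

$$RP-EGSO(k)\ge\varepsilon m,\qquad EFGS(k)-RP\ge\varepsilon m.$$

**Proof.** Put $K=2k$. A circuit of size $O(K)$ accepts exactly the pairs $(\operatorname{Enc}(s),\operatorname{Enc}(s'))$ for which $s$ and $s'$ have disjoint supports. Take its list of $N'=O(K\log^{C_0}K)$ constraints.

For given $s$ and $i$, consider the input $(\operatorname{Enc}(s),\operatorname{Enc}(\mathbf 1_i))$. If $s_i=0$, it is accepted. If $s_i=1$, it differs from every accepted input in at least a fraction $\delta_0/2$ of its positions. In that case every auxiliary assignment violates at least $\varepsilon_0\delta_0N'/2$ constraints.

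We reduce the degree as in [22]. Give each constraint private copies of its bits, and introduce three kinds of costs:

- Charge one for each constraint that its copies violate.
- Place an expander on the copies of each auxiliary bit, and charge $|u-v|$ on each edge.
- Pin each copy of an input bit to its intended value.

The pins for $\operatorname{Enc}(s)$ are switched by $x^s$. The pins for $\operatorname{Enc}(\mathbf 1_i)$ are switched by scenario $i$. All other costs are always active.

The minimum total cost equals the minimum number of violated constraints. Indeed, consistent copies attain that number. Conversely, take any assignment of the copies. Reset the copies of each auxiliary bit to their majority value, and reset the input copies to their intended values. The number of changed copies is at most the total cost of edges and pins, and each change affects only one constraint. The number of constraints now violated is therefore at most the original total cost.

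The first two kinds of costs come from a finite list of functions that does not depend on $k$. By Lemma 6, we can replace them by gadgets with a common integer scale $a$. Repeat each pin $a$ times. We obtain a selector with bounded degree, $O(N')$ terms, and gap at least $\varepsilon_0\delta_0N'/2$. Lemma 7 completes the proof. □

### 5.4 The three rates

Theorem 3 combines the preceding results into a complete classification.

**Theorem 3** *Let $\Phi$ be a finite family as in Section 2 that contains $y$ and $1-y$. For $k\ge2$, with constants depending only on $\Phi$:*

*(i) If every member of $\Phi$ is modular, then $\gamma_\Phi(k)=\Theta(k^{-1/2})$.*

*(ii) If every member is submodular and some member is not modular, then $\gamma_\Phi(k)=\Theta(1/\log k)$.*

*(iii) If some member is not submodular, then $\gamma_\Phi(k)=\Theta(1)$. The lower bound is attained by programs with $O(k\log^{C_0}k)$ terms.*

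*All three lower bounds hold for programs of bounded degree.*

**Proof.** (i) Write $\varphi_e(y)=b_e+\sum_va_{ev}y_v$, where $|a_{ev}|\le1$ and $0\le b_e\le1$. Put $\chi_{ie}(x)=(1-x_e)(1-\omega_{ie})$. Then

$$Q_i(x)=\sum_eb_e\chi_{ie}(x)+\sum_v\min\Big\{0,\ \sum_ea_{ev}\chi_{ie}(x)\Big\}.$$

Lemma 1 gives $\mathcal R(Q)\le(\kappa+1)m\rho$. By (7) and Lemma 2, $\gamma_\Phi(k)\le(\kappa+1)/\sqrt k$.

For the lower bound, pin one variable both to a bit chosen in the first stage and to a bit given by the scenario. This uses four terms. Let $c=0$, and let each scenario bit occur in half of the scenarios. Then $RP=1/2$. As $K\to\infty$, the gap $RP-EGSO(k)$ tends to $\mathbb E|\sigma_1+\dots+\sigma_k|/(2k)$, which has order $k^{-1/2}$.

(ii) The convex envelope of a submodular function at $y$ is its expected value when $y$ is rounded at a uniformly random threshold [18]. Using one threshold for all variables shows that $\alpha_\Phi=1$. The upper bound follows from Theorem 2(i), and the lower bound from Proposition 2(i).

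(iii) Since $0\le Q_i\le m$, inequality (7) gives $\gamma_\Phi(k)\le1$. The rest is Proposition 3. □

**Corollary 1** *The term $10M/\ln k$ in Theorem 1 cannot be replaced by $M\cdot o(1/\ln k)$. This holds even for binary first-stage variables, continuous recourse, and randomness only in the right-hand side.*

**Proof.** Apply Proposition 2(i) to the submodular family $\{y,\ 1-y,\ |y-y'|\}$. Here $Q_i=L_i$, so the recourse may be taken to be continuous and $LR=RP$. The claim follows from (2). □

The size bound in Theorem 3(iii) is tight up to the logarithmic factor. By (7), the first inequality in (3), and Hoeffding's lemma applied to at most $2^m$ first-stage points, every $\Phi$-program satisfies the classical estimate

$$RP-EGSO(k)\le m\sqrt{\frac{m\ln2}{2k}}.$$

Groups of size $O(m)$ thus always achieve any fixed error per term.

## 6 Discussion and future work

For the local binary recourse models studied here, the second-stage relaxation marks the worst-case limit of what groups of bounded size can certify. The hierarchy reaches this limit whatever the first-stage constraints are. When linear costs are available, there is no intermediate case: for a small fixed error per term, the required group size is either independent of the problem size or nearly linear in it.

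These results have limits. The estimate $10M/\ln k$ is informative only when $M$ is comparable to the costs of interest and $k$ is large. It does not explain the small gaps that [27] reports for $k\le3$. The counterexamples are worst-case constructions, and those of Proposition 1 are very large as a function of $k$. On a particular instance, the group bounds may be far stronger than any given linear relaxation. Since $EGSO(k)$ depends only on the functions $Q_i$, Theorem 1 may be applied to whichever formulation best balances strength against mass.

Two questions seem the most natural next steps. Can the full integrality gap in Theorem 2(ii) be attained by programs of size polynomial in $k$? And which sparsity patterns give dimension-free convergence to $RP$ for every family of local costs?
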